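# Local Computation with Division Needs Covering Join Trees on Frames with at Least Three Values

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard architectures for computing marginals of a factorized valuation all run on a covering join tree. Some of them also divide, which allows a computation to use a factor repeatedly and cancel it later. One may hope that this freedom leads to an exact method with smaller tables. We prove that it does not for probability potentials whose variables have at least three values each. For every factorization and query, a sequence of combinations, marginalizations and divisions that always returns the exact marginal contains a covering join tree. On this tree the collect algorithm needs no larger table and no more additions. If all frames have the same size $q\ge3$, the conclusion holds for almost every single positive input, so adaptive schedules are covered too. A second theorem concerns arithmetic circuits with integer constants that may subtract but not divide, and that are symmetric under renaming the values of each variable. On frames of a common prime power size $q$, such a circuit needs at least $q^{k+1}$ gates for the normalization constant of any factorization of treewidth $k$. Division on binary frames remains open.

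## 1 Introduction

Marginals of a factorized valuation can be computed by passing messages on a join tree. This is the principle of the Shenoy-Shafer (Shenoy & Shafer, 1990), Lauritzen-Spiegelhalter (Lauritzen & Spiegelhalter, 1988) and HUGIN (Jensen et al., 1990) architectures. In (Schneuwly et al., 2004) it is shown that a *covering* join tree suffices for all three, without filling its nodes with neutral elements. We study the converse. Must every exact method built from the same operations use such a tree?

It is argued in (Jensen & Jensen, 1994) that exact local propagation cannot escape the problem of triangulation. For relations over unbounded frames, the tree projection theorem gives a converse of this kind (Goodman & Shmueli, 1984). Treewidth also governs monotone arithmetic circuits as the frames grow (Komarath et al., 2022). The last two results do not allow cancellation. This is a serious restriction, since division can shorten a subtraction-free computation exponentially (Fomin et al., 2016).

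The closest results that do allow cancellation rest on pairs of inputs which small tables cannot tell apart (Cai et al., 1992; Neuen, 2024). For symmetric circuits see (Dawar & Wilsenach, 2020; Dawar et al., 2025). These constructions use frames that grow with the degree of the graph. For graphs with colour classes of at most three vertices, no such pairs exist (Immerman & Lander, 1990). Our bounds hold for fixed frames and for every factorization.

Sections 2 and 3 fix the notation and define programs with division. Section 4 proves that a correct program on frames with at least three values contains a covering join tree. The collect algorithm is therefore exactly optimal in the size of the largest domain and in the number of additions. Under an arithmetic condition on the frames, the result extends to adaptive schedules, to marginals known only up to scaling, and to Bayesian networks.

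Section 5 allows subtraction and operations on single table entries, provided that the values of each variable are treated symmetrically. Section 6 shows that division and subtraction *together* do avoid large tables on almost all inputs. On such inputs the small tables determine the answer, so the obstruction in section 4 is not a lack of information.

The proofs use two known ideas. Divisions are expanded into power series as in (Strassen, 1973). Unwanted terms are then cancelled modulo a prime by a count resembling the Cut&Count method (Cygan et al., 2011). The underlying phenomenon, that sums over group orbits may become indecomposable in positive characteristic, is familiar from modular invariant theory (Richman, 1990).

## 2 Probability Potentials & Join Trees

We recall the notions needed from (Kohlas, 2003; Schneuwly et al., 2004).

### 2.1 The Operations

Every variable $X$ has a finite frame $\Omega_X$ with $q_X$ elements. For a set $s$ of variables put $\Omega_s=\prod_{X\in s}\Omega_X$. A *probability potential* with domain $d(\psi)=s$ is a table $\psi:\Omega_s\to\mathbb R_{\ge0}$. It is *positive* if it has no zero entry.

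Combination $\otimes$ multiplies tables pointwise on the union of their domains. The marginal $\psi^{\downarrow t}$ sums out the variables outside $t$. We write $\psi^{-X}$ for the elimination of the single variable $X$. It takes
$$(q_X-1)\,|\Omega_{d(\psi)-\{X\}}| \tag{2.1}$$
additions.

The inverse $\psi^{-1}$ is taken pointwise, with $0^{-1}=0$. The identity $e$ is the number 1 on the empty domain. With these operations the probability potentials form a regular valuation algebra.

### 2.2 Covering Join Trees

A *projection problem* is given by non-empty domains $s_1,\dots,s_m$ with union $r$, and a query $x\subseteq r$. Its inputs are potentials $\varphi_i$ with $d(\varphi_i)=s_i$. The task is to compute
$$\varphi^{\downarrow x},\qquad \varphi=\varphi_1\otimes\cdots\otimes\varphi_m .$$
The *graph* of the factorization joins two variables if they occur in a common factor.

**Definition 1** A *covering join tree* is a tree whose nodes are labeled by subsets of $r$, such that

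- each of $s_1,\dots,s_m,x$ is contained in a label;
- for every variable, the nodes whose labels contain it form a subtree.

Let $w$ be the smallest possible size of the largest label. Then $w-1$ is the treewidth of the graph after $x$ has been made a clique.

The *collect algorithm* directs the tree towards a root whose label contains $x$. Each factor is assigned to a node that covers it, and the other nodes receive $e$. A node combines its content with the messages from its parents. It then eliminates the variables missing from the label of its child and sends the result. The root ends with the marginal of $\varphi$ for its label (Schneuwly et al., 2004, Theorem 2).

## 3 Programs with Division

A converse needs a notion of computation that does not presuppose a tree. We admit arbitrary sequences of the operations of the algebra.

**Definition 2** A *program* is a sequence of steps $f_1,\dots,f_L$. Each step $f_t$ has one of the forms
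$$\varphi_i,\qquad e,\qquad f_a\otimes f_b,\qquad f_a^{-1},\qquad f_a^{-X},$$
where $a,b<t$ and $X\in d(f_a)$. Its result is $f_L$, and we require $d(f_L)=x$.

The domains $d(f_t)$ do not depend on the entries of the factors. A marginalization of several variables is written as a sequence of eliminations, which leaves the number of additions unchanged.

**Example 1:** The collect algorithm and the three architectures of the introduction are programs. So is any finite run of HUGIN updates on a graph with cycles. A program may fill a node by combining with $\psi\otimes\psi^{-1}$. It may also eliminate a variable and introduce it again later.

**Example 2:** Division can produce unexpected tables. Let $X$ be binary and $\psi$ positive. Since $(a+b)/(a^{-1}+b^{-1})=ab$, the table
$$\psi^{-X}\otimes\big((\psi^{-1})^{-X}\big)^{-1}\otimes\psi^{-1}$$
is $\psi$ with the two values of $X$ exchanged.

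**Definition 3** A program *contains a covering join tree* if there is a covering join tree with root label $x$, together with an assignment of the factors, such that:

1. every label is contained in the domain of a step of the program;
2. every message of the collect algorithm eliminates at most one variable;
3. if a message eliminates $X$ from the domain $\omega_X$, then the program has a step $f_a^{-X}$ with $\omega_X\subseteq d(f_a)$.

The collect algorithm eliminates each variable outside $x$ exactly once. So condition 3 matches different eliminations with different steps.

## 4 Necessity of Covering Join Trees

The main result is the following theorem.

**Theorem 1** *Assume that every frame has at least three elements. If a program returns $\varphi^{\downarrow x}$ for all probability potentials $\varphi_1,\dots,\varphi_m$, then it contains a covering join tree.*

In particular, the conclusion holds for every program that is correct in all regular valuation algebras, whichever algebra it is later used in.

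We derive the theorem from a statement about positive inputs. Call a prime $p$ *suitable* if
$$p<q_X\quad\text{and}\quad p\nmid q_X\qquad\text{for all }X\in r. \tag{4.1}$$
If all frames have odd size at least three, then 2 is suitable. If they have a common size $q\ge3$, then every prime divisor of $q-1$ is suitable.

**Theorem 2** *Assume that a suitable prime exists, and consider a program that contains no covering join tree.*

1. *The positive inputs on which it returns $\varphi^{\downarrow x}$ form a set of Lebesgue measure zero.*
2. *If every connected component of the graph meets $x$, the same holds for the positive inputs on which it returns a scalar multiple of $\varphi^{\downarrow x}$.*

There are only countably many programs, so one null set serves for all of them. Theorem 2 therefore also applies to algorithms that inspect the entries in any way in order to choose their next step.

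The proofs need four lemmas. A suitable prime $p$ is fixed throughout them.

### 4.1 Reduction Modulo a Prime

Regard the entries of the factors as indeterminates. On positive inputs, every entry of every step is a rational function of them.

Let $\mathbb Z_{(p)}$ be the ring of fractions with denominator prime to $p$. Let $\mathbf 1$ be the input whose entries all equal 1. Define $\mathcal O$ as the ring of quotients $F/G$ of polynomials over $\mathbb Z_{(p)}$ for which $G(\mathbf 1)$ is a unit of $\mathbb Z_{(p)}$. An element of $\mathcal O$ is a unit exactly if its value at $\mathbf 1$ is a unit of $\mathbb Z_{(p)}$.

**Lemma 1** *Every entry of every step of a program is a unit of $\mathcal O$.*

*Proof.* On the input $\mathbf 1$, every step is a constant table, and its value is a product of integer powers of the numbers $q_X$. By (4.1), this value is a unit of $\mathbb Z_{(p)}$. Now use induction over the steps. An entry of $f_t$ is an indeterminate, the number 1, or a sum, product or inverse of units of $\mathcal O$. So it lies in $\mathcal O$, and its value at $\mathbf 1$ shows that it is a unit. □

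Next, let
$$R=\mathbb F_p[\varepsilon_1,\dots,\varepsilon_m]/(\varepsilon_1^2,\dots,\varepsilon_m^2),$$
and write $\varepsilon_I=\prod_{i\in I}\varepsilon_i$ for $I\subseteq[m]=\{1,\dots,m\}$. An element of $R$ is a unit if its constant term is non-zero. Hence, for any tables $\delta_i:\Omega_{s_i}\to\mathbb F_p$, the substitution
$$\varphi_i\mapsto 1+\varepsilon_i\delta_i \tag{4.2}$$
extends to a ring homomorphism $\mathcal O\to R$. We denote the image of a table $f$ by $\hat f$. By lemma 1, the tables $\hat f_t$ are obtained by running the program over $R$.

### 4.2 Terms

A *term* is an expression built from the symbols $\delta_i$ by combinations and eliminations, in which each symbol occurs at most once. Its *index set* $I(\theta)$ consists of the indices that occur. Its domain $d(\theta)$ and its value, a table over $\mathbb F_p$, are defined in the usual way.

We attach a set $T_t$ of terms to every step. It is the smallest set that is closed under combination of terms with disjoint index sets and obeys these rules:

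- If $f_t=\varphi_i$, then $\delta_i\in T_t$.
- If $f_t=f_a\otimes f_b$, then $T_a\cup T_b\subseteq T_t$.
- If $f_t=f_a^{-1}$, then $T_a\subseteq T_t$.
- If $f_t=f_a^{-X}$ and $\theta\in T_a$, then $T_t$ contains $\theta^{-X}$ when $X\in d(\theta)$, and $\theta$ otherwise.

For $f_t=e$ the set is empty. Induction over the steps gives three properties of every $\theta\in T_t$:

- **(T1)** $d(\theta)\subseteq d(f_t)$.
- **(T2)** The domain of every subterm of $\theta$ is contained in the domain of some step.
- **(T3)** For every subterm $\eta^{-X}$ of $\theta$ there is a step $f_a^{-X}$ with $d(\eta)\subseteq d(f_a)$.

By (T1), the value of $\theta$ can be regarded as a table on $d(f_t)$.

**Lemma 2** *For every step there are $c,c_\theta\in\mathbb F_p$ with $c\neq0$ such that*
$$\hat f_t=c+\sum_{\theta\in T_t}c_\theta\,\varepsilon_{I(\theta)}\,\theta. \tag{4.3}$$

*Proof.* This is clear for factors and for $e$. For a combination, multiply the two expansions. Products of terms with overlapping index sets vanish because $\varepsilon_i^2=0$. The other products belong to $T_t$.

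For an inverse, write $\hat f_a=c+u$. Then $u^{m+1}=0$, so
$$\hat f_a^{\,-1}=\sum_{k=0}^m(-1)^k c^{-k-1}u^k .$$
Expanding the powers gives the required form.

An elimination of $X$ replaces $\theta$ by $\theta^{-X}$ if $X\in d(\theta)$. It multiplies the other terms and the constant by $q_X$, which is non-zero in $\mathbb F_p$. □

A term may still eliminate a variable too early and meet it again in another factor. The next subsection chooses the tables $\delta_i$ so that such terms contribute nothing to the result.

### 4.3 Test Tables

For every variable choose a set $U_X\subset\Omega_X$ of exactly $p$ values, and a value $u_X\in U_X$. For every $X\notin x$ choose an index $\alpha(X)$ with $X\in s_{\alpha(X)}$. We call it the *anchor* of $X$.

Let $\delta_{i,X}$ be the indicator function of $\{u_X\}$ if $X\notin x$ and $i=\alpha(X)$. In all other cases let it be the indicator function of $U_X$. Put
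$$\delta_i=\bigotimes_{X\in s_i}\delta_{i,X}. \tag{4.4}$$

**Lemma 3** *Let $\theta$ be a term with $d(\theta)\subseteq x$ whose value under (4.4) is not identically zero.*

1. *No variable of $x$ is eliminated in $\theta$.*
2. *If $X\notin x$ occurs in a leaf of $\theta$, then $X$ is eliminated exactly once. All leaves containing $X$ lie below this elimination, and $\alpha(X)\in I(\theta)$.*

*Proof.* Consider an occurrence of $X$ in a leaf $\delta_i$. It is *bound* by the first elimination of $X$ on the path from this leaf to the root. If there is no such elimination, it is *free*. The domain $d(\theta)$ consists of the variables with a free occurrence.

Every elimination of $X$ binds the occurrences in a non-empty set $J$ of leaves. Different eliminations of $X$ have disjoint sets $J$. By (4.4), the value of $\theta$ is the product of the functions $\delta_{i,X}$ of the free occurrences and of one number
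$$\sum_{a\in\Omega_X}\ \prod_{i\in J}\delta_{i,X}(a) \tag{4.5}$$
for each elimination. This number is 1 if $X\notin x$ and $\alpha(X)\in J$. Otherwise it is $|U_X|=p=0$.

So every elimination binds an anchor. This proves the first claim and shows that no variable is eliminated twice. Since $d(\theta)\subseteq x$, all occurrences of a variable outside $x$ are bound. The second claim follows. □

**Example 3:** Take the domains $\{X,Y\},\{Y,Z\},\{Z,X\}$ with frames $\{0,1,2\}$, the empty query and $p=2$. Possible test tables are
$$\delta_1=[X=0][Y\le1],\qquad \delta_2=[Y=0][Z\le1],\qquad \delta_3=[Z=0][X\le1].$$
Their combination sums to 1. A message sent once around the cycle gives instead
$$\Big(\big((\delta_1^{-X}\otimes\delta_2)^{-Y}\otimes\delta_3\big)^{-Z}\Big)^{-X}=2=0.$$

**Lemma 4** *If $T_L$ has a term $\theta$ with $I(\theta)=[m]$ and non-zero value under (4.4), then the program contains a covering join tree.*

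*Proof.* Take the syntax tree of $\theta$ and label each node by the domain of its subterm. Assign $\varphi_i$ to the leaf $\delta_i$, and $e$ to all other nodes.

By (T1), lemma 3 applies. For $X\notin x$, the nodes containing $X$ are those on the paths from the leaves containing $X$ to the argument of its unique elimination. For $X\in x$, these paths run to the root. In both cases the nodes form a subtree, and the root has label $x$. So we have a covering join tree.

The collect algorithm on this tree performs exactly the eliminations of $\theta$, on the same domains. The conditions of definition 3 now follow from (T2) and (T3). □

*Proof of theorem 2.* Put $f=f_L$ and $g=\varphi^{\downarrow x}$. Let $\mathbf u=(u_X)_{X\in x}$. The coefficient of $\varepsilon_{[m]}$ in $\hat g(\mathbf u)$ is
$$(\delta_1\otimes\cdots\otimes\delta_m)^{\downarrow x}(\mathbf u)=1, \tag{4.6}$$
because every variable outside $x$ is fixed by its anchor.

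The program contains no covering join tree. By lemmas 2 and 4, the same coefficient in $\hat f(\mathbf u)$ is therefore 0. Hence $f(\mathbf u)-g(\mathbf u)$ is a non-zero rational function. It vanishes only on a null set, which proves the first claim.

For the second claim we choose the anchors more carefully. The *distance* of a factor is the least number of moves, between factors with a common variable, that lead from it to a factor meeting $x$. All distances are finite by assumption. Let $\alpha(X)$ be a factor of least distance among those containing $X$. By (4.1), there is a configuration $\mathbf v\in\Omega_x$ with $v_X\notin U_X$ for all $X\in x$.

We show that every term $\theta$ with $d(\theta)\subseteq x$ vanishes at $\mathbf v$. We may assume that $\theta$ is not identically zero. Take $i\in I(\theta)$ of least distance. If this distance were positive, then $s_i$ would contain a variable outside $x$ whose anchor has smaller distance. That anchor lies in $I(\theta)$ by lemma 3, a contradiction. So $s_i$ contains some $X\in x$. This occurrence is free, and it contributes the factor $\delta_{i,X}(v_X)=0$.

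The table $g$ is also the result of a program. Lemma 2 thus shows that $\hat f(\mathbf v)$ and $\hat g(\mathbf v)$ are non-zero elements of $\mathbb F_p$. By (4.6), the image of
$$f(\mathbf u)\,g(\mathbf v)-g(\mathbf u)\,f(\mathbf v)$$
in $R$ has a non-zero coefficient at $\varepsilon_{[m]}$. So this rational function is non-zero. It vanishes wherever $f$ is a multiple of $g$. □

*Proof of theorem 1.* Choose three values in each frame. Consider the potentials that are positive on configurations of chosen values and zero elsewhere. They are closed under the operations of a program, and they behave exactly like positive potentials on ternary frames. So the program is correct on all positive ternary inputs. Theorem 2 applies with $p=2$. Its conclusion concerns only the steps and their domains, and hence holds for the original frames. □

### 4.4 Bayesian Networks

In a Bayesian network, a program has to be correct only on conditional probability tables. Variables that are neither in the query nor ancestors of it can then be discarded. Under condition (4.1), this is the only gain in domain size and additions.

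Let a directed acyclic graph on $r$ be given. The factor $\varphi_X$ is defined on $X$ and its direct predecessors, and it satisfies $\varphi_X^{-X}=1$. For $x\ne\emptyset$, let $an(x)$ consist of $x$ and its ancestors.

**Theorem 3** *Assume that a suitable prime exists. If a program returns $\varphi^{\downarrow x}$ for all positive conditional tables, then it contains a covering join tree for the query $x$ and the factors $\varphi_X$ with $X\in an(x)$.*

*Proof.* In each conditional distribution take all entries but one as indeterminates. Write the last one as 1 minus their sum. Define $\mathcal O$ with the uniform tables in place of $\mathbf 1$. Lemma 1 holds with the same proof, and correctness of the program is an identity in $\mathcal O$.

Choose test tables for the factors in $an(x)$. As the anchor of $X\in an(x)-x$, take the factor of a direct successor of $X$ in $an(x)$. No variable is then anchored at its own factor, so $\delta_X^{-X}=0$ in $\mathbb F_p$.

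Substitute $q_X^{-1}(1+\varepsilon_X\delta_X)$ for $\varphi_X$ if $X\in an(x)$, and the constant $q_X^{-1}$ otherwise. These tables sum to 1 over $X$. They therefore define a homomorphism $\mathcal O\to R$.

Lemma 2 holds as before, with no terms attached to the factors outside $an(x)$. The coefficient (4.6) becomes $\prod_{X\in an(x)}q_X^{-1}\neq0$. So $T_L$ has a non-zero term with index set $an(x)$, and lemma 4 applies. □

### 4.5 The Cost of a Program

Definition 3 and the count (2.1) give the following at once.

**Corollary 1** *Assume that every frame has at least three elements. Among the programs that are correct for all probability potentials, the least size of the largest domain is exactly $w$. The least number of additions is attained by the collect algorithm on some covering join tree.*

A single query even bounds the cost of all the usual queries together.

**Corollary 2** *Assume in addition that the graph is connected and that every variable occurs in at most $\Delta$ factors. Suppose that a correct program for a one-variable query $\{Y\}$ uses $A$ additions. Then the Shenoy-Shafer architecture, on a suitable covering join tree, computes all marginals $\varphi^{\downarrow s_i}$ with $O(\Delta(A+q_Y))$ arithmetic operations.*

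*Proof.* Take the tree of theorem 1. Order the variables as its collect algorithm eliminates them, and put $Y$ last, with $\omega_Y=\{Y\}$. By (2.1),
$$\sum_X|\Omega_{\omega_X}|\le 2A+q_Y .$$

Run the fusion algorithm (Shenoy, 1992) in this order. At $X$ it combines the current tables containing $X$, on a domain $\lambda_X$, and eliminates $X$.

We claim that all factors absorbed at $X$ lie below the elimination of $X$ in the given tree. This is clear for a factor containing $X$. Any other table combined at $X$ was produced at an earlier variable $Z$, and it has absorbed a factor containing $X$. By induction, the eliminations of $Z$ and $X$ both lie on the path from this factor to the root. That of $Z$ comes first, so its subtree lies within that of $X$. This proves the claim, and with it $\lambda_X\subseteq\omega_X$.

The domains $\lambda_X$ form the covering join tree of the fusion algorithm. The tables combined at $X$ have absorbed disjoint sets of factors, and each set includes a factor containing $X$. So there are at most $\Delta$ such tables. Replace the node by a path of copies, one for each table. Every copy has at most three neighbors and one factor, and costs $O(|\Omega_{\lambda_X}|)$ operations in the Shenoy-Shafer architecture. □

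## 5 Operations on Single Entries

Programs act on whole tables and cannot subtract. We now drop both restrictions. What we keep is that the computation does not favor any value of a variable. In this section the query is empty, so the task is to compute the normalization constant $\varphi^{\downarrow\emptyset}$.

### 5.1 Symmetric Circuits

A *circuit* is a directed acyclic graph with one output gate. Its sources are integer constants and the entries of the factors, with one source for each entry. Every other gate forms the sum or the product of any number of inputs, or the reciprocal of a single input. Parallel wires are allowed. Subtraction is available through the constant $-1$.

The group $G=\prod_X \mathrm{Sym}(\Omega_X)$ permutes the entries of the factors. The following notion is adapted from (Dawar & Wilsenach, 2020).

**Definition 4** A circuit is *symmetric* if this action extends to an action of $G$ on all gates that preserves wires, gate types, constants and the output. A prime $p$ is *admissible* if the circuit can be evaluated on the input $\mathbf 1$ in $\mathbb F_p$ without inverting zero.

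Every prime is admissible for a circuit without reciprocals. A program becomes a symmetric circuit if we take one gate for each entry of each step. Every suitable prime is admissible for this circuit.

**Theorem 4** *Let a symmetric circuit compute $\varphi^{\downarrow\emptyset}$, and let $p$ be admissible for it. Let $q'_X$ be the largest power of $p$ not exceeding $q_X$. Then there is a covering join tree such that, for each of its labels $\lambda$, some orbit of gates has at least $\prod_{X\in\lambda}q'_X$ elements.*

**Corollary 3** *If all frames have the same prime power size $q$, then every symmetric circuit for $\varphi^{\downarrow\emptyset}$ without reciprocals has at least $q^{\,w}$ gates.*

Binary frames are included here. The collect algorithm gives such a circuit with $O((m+|r|)\,q^w)$ gates, so both the base and the exponent are exact.

**Example 4:** Symmetry cannot be omitted. Take one factor for each pair of $3k$ binary variables, so that the bound is $8^k$. The normalization constant is the trace of a product of three $2^k\times2^k$ matrices, as in (Williams, 2005). Fast matrix multiplication (Strassen, 1969) computes it with $O(7^k)$ gates and integer constants.

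### 5.2 Blocks

Choose $U_X\subseteq\Omega_X$ with $q'_X$ elements, and put $U_s=\prod_{X\in s}U_X$. Let $P_X$ be the group generated by a cycle through $U_X$ that fixes the other values. Then $P=\prod_XP_X$ is a subgroup of $G$ whose order is a power of $p$. Let $K_g$ be the stabilizer of the gate $g$ in $P$.

Introduce an indeterminate $y_{i,\mathbf a}$ for every $i$ and every $\mathbf a\in U_{s_i}$. Let $S$ be the polynomial ring in these indeterminates over $\mathbb Z_{(p)}$, modulo all products $y_{i,\mathbf a}\,y_{i,\mathbf b}$.

Substitute $1+y_{i,\mathbf a}$ for the entry $\varphi_i(\mathbf a)$ if $\mathbf a\in U_{s_i}$, and 1 otherwise. Since $p$ is admissible, every gate $g$ computes an element of $\mathcal O$. It therefore has an image $\hat g\in S$. For $h\in P$, the image of the gate $hg$ is $h\hat g$.

The role of terms is now played by *blocks*. A block is an element of $S$ with an index set, derived by the following rules:

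- If $g$ is the source $\varphi_i(\mathbf a)$ with $\mathbf a\in U_{s_i}$, then $y_{i,\mathbf a}$ is a block at $g$ with index set $\{i\}$.
- The product of two blocks at $g$ with disjoint index sets is a block at $g$. Its index set is their union.
- If $B$ is a block at an input $g'$ of $g$, then
$$\mathrm{tr}\,B=\sum_{h\in K_g/(K_g\cap K_{g'})}hB$$
is a block at $g$ with the same index set.

By induction, every block at $g$ is fixed by $K_g$, so the last sum is well defined. Also by induction, a block is a sum of monomials, each with one indeterminate for every index in its index set. The number of these monomials, counted with multiplicity, is a power of $p$.

**Lemma 5** *The image $\hat g$ is a $\mathbb Z_{(p)}$-linear combination of 1 and blocks at $g$.*

*Proof.* These linear combinations form a ring, since blocks with overlapping index sets have product zero. The claim is clear for sources.

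The input of a reciprocal gate $g$ is fixed by $K_g$. Its blocks are therefore blocks at $g$, and the geometric series of lemma 2 applies.

The inputs of a sum or product gate split into orbits under $K_g$. The number of parallel wires is constant on each orbit. So it suffices to treat one orbit $h_1g',\dots,h_Ng'$. Write $\hat g'=c+\sum_jc_jB_j$. The sum over the orbit is $Nc+\sum_jc_j\,\mathrm{tr}\,B_j$. The product over the orbit is
$$\sum_{|J|\le N}c^{\,N-|J|}\Big(\prod_{j\in J}c_j\Big)\sum_{\substack{\iota:J\to[N]\\ \text{injective}}}\ \prod_{j\in J}h_{\iota(j)}B_j, \tag{5.1}$$
where $J$ runs through the families of blocks with pairwise disjoint index sets.

The indicator of injectivity is $\prod_{j<j'}\big(1-[\iota(j)=\iota(j')]\big)$. After expansion, each summand requires $\iota$ to be constant on the classes of some partition of $J$. So the inner sum in (5.1) is an integer combination of expressions
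$$\prod_{\text{classes }C}\mathrm{tr}\Big(\prod_{j\in C}B_j\Big).$$
For $J\neq\emptyset$ these are blocks at $g$. □

*Proof of theorem 4.* Add up the coefficients of all monomials with index set $[m]$ in the image of the output. Since the output is $\varphi^{\downarrow\emptyset}$, the total is $|U_r|=|P|$.

By lemma 5, this total is a $\mathbb Z_{(p)}$-linear combination of the numbers of monomials in blocks with index set $[m]$. These numbers are powers of $p$, and they cannot all be divisible by $p|P|$. So some such block $B$ at the output has at most $|P|$ monomials.

The output is fixed by $P$, and hence so is $B$. Moreover $P$ acts freely on the monomials with index set $[m]$. Therefore the monomials of $B$ form *a single orbit*.

Fix a derivation of $B$, and let $M$ be the product of its leaves. For $I\subseteq[m]$, let $\partial I$ be the set of variables that occur both in a factor in $I$ and in a factor outside $I$. Consider a block $B'$ in the derivation, at a gate $g$ and with index set $I$. We claim that
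$$h_X=1\qquad\text{for all }h\in K_g\text{ and }X\in\partial I. \tag{5.2}$$

Write $M=M'M''$, where $M'$ has index set $I$. Each trace includes its argument as a summand, and no monomials cancel within a block. So $M'$ occurs in $B'$. Since $B'$ is fixed by $K_g$, the monomial $hM'$ occurs in $B'$ too. For the same reason as before, both $M$ and $(hM')M''$ then occur in $B$.

Thus $(hM')M''=kM$ for some $k\in P$. Let $X\in\partial I$. A factor outside $I$ containing $X$ forces $k_X=1$. A factor in $I$ containing $X$ forces $k_X=h_X$. This proves (5.2).

Now suppress the traces in the derivation. A binary tree with leaves $1,\dots,m$ remains. Label the leaf $i$ by $s_i$. Label a product of blocks with index sets $I_1,I_2$ by $\partial I_1\cup\partial I_2$. The nodes containing $X$ are exactly those of the smallest subtree connecting the leaves that contain $X$. So this is a covering join tree.

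Both blocks in a product belong to the same gate $g$. By (5.2), the group $K_g$ acts trivially on every variable of the label $\lambda$ of this product. The orbit of $g$ therefore has at least
$$|P|/|K_g|\ \ge\ \prod_{X\in\lambda}q'_X$$
elements. For a leaf, the orbit of its source has at least this size as well. □

## 6 Division Together with Subtraction

Section 4 excludes subtraction, and section 5 restricts division. Some restriction of this kind is needed. Call a program *extended* if it may also add and subtract real tables pointwise.

For every variable $X$, let $\mu_X$ be the marginal to $\{X\}$ of one fixed factor containing $X$. On almost all positive inputs, each $\mu_X$ has $q_X$ different entries.

**Theorem 5** *Every projection problem has an extended program in which each domain is contained in one of $s_1,\dots,s_m,x$, and which is correct on all positive inputs for which each $\mu_X$ has $q_X$ different entries.*

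*Proof.* Put $\mu_X^0=\mu_X\otimes\mu_X^{-1}$. By the Vandermonde determinant, the powers $\mu_X^k$ with $0\le k<q_X$ form a basis of the tables on $\{X\}$. So each factor has a unique expansion
$$\varphi_i=\sum_{\mathbf k}c_i(\mathbf k)\bigotimes_{X\in s_i}\mu_X^{k_X}. \tag{6.1}$$

The matrix $\Gamma_X$ with entries $(\mu_X^{k+l})^{\downarrow\emptyset}$ is the Gram matrix of this basis, so it is positive definite. It can be inverted by Gaussian elimination without pivot search, using only tables with empty domain.

The numbers $\big(\varphi_i\otimes\bigotimes_{X\in s_i}\mu_X^{k_X}\big)^{\downarrow\emptyset}$ are computed within $s_i$. They form the image of the vector $c_i$ under the Kronecker product of the matrices $\Gamma_X$, $X\in s_i$. So all coefficients $c_i(\mathbf k)$ can be obtained within these domains.

Finally, insert (6.1) into $\varphi^{\downarrow x}$ and multiply out. Every summand is a product of coefficients, of numbers $(\mu_X^{n})^{\downarrow\emptyset}$ for $X\notin x$, and of tables $\mu_X^{n}$ for $X\in x$. These products and their sum are formed within $x$. □

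This program is exponentially long in general, so it is not an efficient algorithm. It shows that theorem 2 fails for extended programs. It also shows that the orbit bound of theorem 4 fails if admissibility is dropped.

## 7 Conclusion

Covering join trees were known to be sufficient for local computation. We have shown that they are also necessary for exact computation by combination, marginalization and division of probability potentials, as soon as every variable has at least three values. For a single query, division reduces neither the largest domain nor the number of additions. For symmetric circuits with integer constants and no division, on frames of a common prime power size, subtraction does not lower the bound $q^w$ either.

Several cases are not settled here. We do not know whether a program tailored to binary frames can avoid a join tree by dividing. No suitable prime exists for such frames, and example 2 shows that they admit further operations. Our results also say nothing about approximate inference, fractional powers of potentials, or programs that are correct only on a special family such as Gaussian potentials.

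## References

Cai, J.-Y., Fürer, M., & Immerman, N. 1992. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12.

Cygan, M., Nederlof, J., Pilipczuk, M., Pilipczuk, M., van Rooij, J. M. M., & Wojtaszczyk, J. O. 2011. Solving connectivity problems parameterized by treewidth in single exponential time. *FOCS*.

Dawar, A., & Wilsenach, G. 2020. Symmetric arithmetic circuits. *ICALP*.

Dawar, A., Pago, B., & Seppelt, T. 2025. Symmetric algebraic circuits and homomorphism polynomials. Preprint.

Fomin, S., Grigoriev, D., & Koshevoy, G. 2016. Subtraction-free complexity, cluster transformations, and spanning trees. *Foundations of Computational Mathematics*, 16.

Goodman, N., & Shmueli, O. 1984. The tree projection theorem and relational query processing. *Journal of Computer and System Sciences*, 28.

Immerman, N., & Lander, E. 1990. Describing graphs: a first-order approach to graph canonization. In: *Complexity Theory Retrospective*. Springer.

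Jensen, F. V., & Jensen, F. 1994. Optimal junction trees. *UAI*.

Jensen, F. V., Lauritzen, S. L., & Olesen, K. G. 1990. Bayesian updating in causal probabilistic networks by local computations. *Computational Statistics Quarterly*, 4.

Kohlas, J. 2003. *Information Algebras: Generic Structures for Inference*. Springer.

Komarath, B., Pandey, A., & Rahul, C. S. 2022. Monotone arithmetic complexity of graph homomorphism polynomials. *ICALP*.

Lauritzen, S. L., & Spiegelhalter, D. J. 1988. Local computations with probabilities on graphical structures and their application to expert systems. *Journal of the Royal Statistical Society B*, 50.

Neuen, D. 2024. Homomorphism-distinguishing closedness for graphs of bounded treewidth. *STACS*.

Richman, D. R. 1990. On vector invariants over finite fields. *Advances in Mathematics*, 81.

Schneuwly, C., Pouly, M., & Kohlas, J. 2004. *Local Computation in Covering Join Trees*. Technical report, University of Fribourg.

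Shenoy, P. P. 1992. Valuation-based systems: a framework for managing uncertainty in expert systems. In: *Fuzzy Logic for the Management of Uncertainty*. Wiley.

Shenoy, P. P., & Shafer, G. 1990. Axioms for probability and belief-function propagation. In: *Uncertainty in Artificial Intelligence 4*.

Strassen, V. 1969. Gaussian elimination is not optimal. *Numerische Mathematik*, 13.

Strassen, V. 1973. Vermeidung von Divisionen. *Journal für die reine und angewandte Mathematik*, 264.

Williams, R. 2005. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348.
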